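# The Price of Signalling in Smooth POMDPs and the Lyapunov Exponents of the Optimal Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information can be signalled through a partially observable Markov decision process (POMDP) whose average cost is held at, or just above, its minimum. The POMDP has finitely many hidden states and continuous actions. We assume regular kernels, a smooth and nondegenerate optimal control law, a unique stationary distribution of the optimally controlled information state, and local controllability and observability. The answer depends on the Lyapunov exponents of the optimal controller, viewed as a dynamical system driven by the observations. If the stationary distribution has a density, the control-coding capacity at the minimum cost equals the sum of the positive exponents minus the entropy rate of the information state given the observations. It is then positive if and only if the top exponent is positive, and linearly many bits can be sent at bounded total excess cost. If the top exponent is negative and the closed-loop kernel satisfies a continuity condition, an excess cost $\delta$ buys the rate $\delta^{\min\{1,q^*/2\}+o(1)}$, where $q^*$ is the order at which the moments of the controller's Jacobian stop decaying. Two-state examples exhibit free signalling and every power in $(0,1]$.

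## I. Introduction

The actions applied to a POMDP regulate its hidden state, and they can also carry a message to anyone who sees the observations. The control-coding (CC) capacity $C_{FB}(\kappa)$ is the largest rate at which this can be done with average cost at most $\kappa$. Charalambous, Louka and Stavrou [1] study it through directed information (see also [2], [3]) and describe the finite-horizon problem by a meta dynamic program. The state of that program is the decoder's distribution over the controller's information state. It is infinite-dimensional even when the hidden state is binary.

The question behind this formulation is how much control performance must be given up in order to signal. Let $\kappa_{\min}$ be the optimal average cost of the classical problem. Deterministic strategies have zero directed information [1], and it is stated in [2, Sec. I] that a positive rate requires $\kappa>\kappa_{\min}$. The trade-off is known for fully observed finite models [4] and fully observed linear-quadratic-Gaussian (LQG) systems [5]. For partially observed LQG systems, [6] gives an upper bound and proves it tight in the scalar case. For memoryless channels, the initial slope of capacity against cost is given in [7]. We know of no corresponding result for nonlinear partially observed systems.

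We approach the question through the stability of the optimal controller. This controller is a dynamical system whose input is the observation process, so the decoder can run a copy of it. A small deviation in one action puts the two copies out of step. If the discrepancy typically grows, the optimal law itself keeps amplifying the message at no further cost. If it typically shrinks, information can still be carried by the rare observation sequences along which it grows.

Several earlier ideas enter. Rates of feedback codes have been identified with unstable poles in linear Gaussian models [8], [9], and with expansion rates in posterior matching [10]. In those works the dynamics are designed for communication, whereas here they are dictated by the control problem. Encoding by small perturbations of deterministic chaos goes back to [11]. Our entropy identity is a version of Pesin's formula [12] (see [13] for independent random maps), and its proof adapts arguments of Ruelle [14] and Mañé [15]. Power laws determined by the zero of a moment exponent originate in [16], [17].

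### A. Main Contributions

All results concern finitely many hidden states and continuous actions, under the smoothness, nondegeneracy, unique ergodicity, controllability and observability conditions of Assumptions II.2. Let $\mu$ be the stationary distribution of the optimally controlled information state, and let $\lambda_1$ be the top Lyapunov exponent of the controller.

- When $\mu$ has a density, we give an exact formula for $C_{FB}(\kappa_{\min})$ and show that it is positive if and only if $\lambda_1>0$. For two hidden states and an update whose derivative is bounded away from zero, it equals $\max\{\lambda_1,0\}$ with or without a density (Theorem III.4).
- When $\lambda_1<0$ and a power of the closed-loop kernel is continuous in total variation on the support of $\mu$, we show that $C_{FB}(\kappa_{\min}+\delta)=\delta^{\min\{1,q^*/2\}+o(1)}$ (Theorem IV.5).
- We give two-state POMDPs that realize every power in $(0,1]$. Another has $C_{FB}(\kappa_{\min})>0$, so the statement of [2] recalled above fails in general (Section V).

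These are operational coding theorems. They do not assume information stability, and they involve only the solution of the classical control problem.

Section II sets up the model. Sections III and IV treat signalling at and near the minimum cost. Section V contains the examples, and Section VI concludes.

## II. POMDPs, Control-Coding Capacity, and the Optimal Controller

### A. Notation

Logarithms are natural. We write $y_s^t=(y_s,\ldots,y_t)$ and $y^t=y_1^t$. For a probability measure (PM) $\mu$, we write $\mu(\phi)=\int\phi\,d\mu$. Lebesgue measure is $\mathrm{Leb}$, and $[\xi]_j$ is the dyadic cube of side $2^{-j}$ containing $\xi$. The positive constants $c,K$ may change from line to line. They do not depend on the block length, the code or the excess cost.

### B. The POMDP and the Signalling Protocol

The hidden state $X_t$ lies in $\{0,\ldots,d\}$, the action $A_t$ in a compact convex set $\mathbb A\subset\mathbb R^m$, and the observation $Y_t$ in a Polish space $\mathbb Y$. As in [2], the kernels are $Q(dy_t|x_t,a_t)$ and $S(x_{t+1}|y_t,x_t,a_t)$. The cost $\gamma(x,a)$ is bounded and measurable. The information state $\Xi_t$ is the conditional distribution of $X_t$ given $(A^{t-1},Y^{t-1})$, regarded as a point of $\mathbb R^d$. Its initial value $\xi_1$ is fixed. By Bayes' rule [1],

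$$
\mathbf P\{Y_t\in dy\,|\,A^t,Y^{t-1}\}=p(y|\Xi_t,A_t)\,\nu(dy),\qquad \Xi_{t+1}=\mathbf T(Y_t,A_t,\Xi_t), \tag{II.1}
$$

where we assume that densities exist with respect to a PM $\nu$. These relations remain valid after conditioning on a message or random seed used to choose the actions.

**Definition II.1** (CC capacity). A code of length $n$ consists of a uniform message $M\in\mathcal M^{(n)}$, actions $A_t=g_t(M,Y^{t-1})$, and a decoder based on $Y^n$. A rate $R$ is achievable at cost $\kappa$ if there are codes with vanishing error probability and

$$
\liminf_n\frac1n\log|\mathcal M^{(n)}|\ge R,\qquad \limsup_n\frac1n\mathbf E\sum_{t=1}^n\gamma(X_t,A_t)\le\kappa .
$$

The supremum of these rates is $C_{FB}(\kappa)$.

By Fano's inequality, such codes satisfy $R\le\liminf_n I(M;Y^n)/n$. For achievability, let the actions be functions of a seed $W$ and the past observations, and put $\imath_n=\log[p(Y^n|W)/p(Y^n)]$. Give each of $\lfloor e^{nR}\rfloor$ messages an independent copy of $W$. By Shannon's bound [18], the mean error probability is at most

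$$
\mathbf P\{\imath_n\le n(R+\epsilon)\}+e^{-n\epsilon}. \tag{II.2}
$$

The mean cost is that of the seeded strategy. If $\psi(\cdot|y^n)$ is any sub-probability density relative to the law of $W$, Markov's inequality gives

$$
\mathbf P\{\imath_n\le\log\psi(W|Y^n)-n\epsilon\}\le e^{-n\epsilon}. \tag{II.3}
$$

### C. The Optimal Controller

Given a control law $a^*$, define

$$
F_y(\xi)=\mathbf T(y,a^*(\xi),\xi),\qquad p(y|\xi)=p(y|\xi,a^*(\xi)),\qquad P\phi(\xi)=\int\phi(F_y(\xi))\,p(y|\xi)\,\nu(dy).
$$

Put $F_{y^n}=F_{y_n}\circ\cdots\circ F_{y_1}$, and let $p_\xi(y^n)$ be the density of $Y^n$ under this law from the initial state $\xi$. For a PM $\rho$, put $p_\rho=\int p_\xi\,\rho(d\xi)$.

The *deviation* of a strategy is $U_t=A_t-a^*(\Xi_t)$. A *pulse* is a small vector $u=(u_1,\ldots,u_k)\in\mathbb R^{mk}$, applied as $U_t=u_t$ for $t\le k$ and $U_t=0$ afterwards. The resulting state and density are $F^u_{y^n}(\xi)$ and $p^u_\xi(y^n)$. The squared Hellinger distance over $n$ observations is $\Delta_n(p,p')=\int(\sqrt p-\sqrt{p'})^2d\nu^n$. It is nondecreasing in $n$.

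**Assumptions II.2** (Smooth POMDP).

**(A1)** There is a compact convex set $\mathbb B\ni\xi_1$ with nonempty interior such that $\mathbf T(y,a,\mathbb B)\subset\mathbb B$. The map $\mathbf T$ is $C^\infty$ in $(a,\xi)$, with each derivative bounded on $\mathbb Y\times\mathbb A\times\mathbb B$. On this set $\log p$ is bounded, and Lipschitz in $(\xi,a)$ uniformly in $y$.

**(A2)** There are a constant $\kappa_{\min}$, a bounded measurable $h$, and a $C^\infty$ map $a^*:\mathbb B\to\operatorname{int}\mathbb A$ such that

$$
\ell(\xi,a)=\sum_x\xi(x)\gamma(x,a)+\int h(\mathbf T(y,a,\xi))\,p(y|\xi,a)\,\nu(dy)-h(\xi)-\kappa_{\min}
$$

lies between $c|a-a^*(\xi)|^2$ and $K|a-a^*(\xi)|^2$.

**(A3)** The kernel $P$ has exactly one invariant PM $\mu$ on $\mathbb B$.

**(A4)** For some $k\ge1$ and $r_0>0$, the matrix $G=\partial_uF^u_{y^k}(\xi)|_{u=0}$ satisfies $GG^{\mathsf T}\succeq c\,\mathrm{Id}$ for all $\xi,y^k$, and $\Delta_k(p_\xi,p_{\xi'})\ge c|\xi-\xi'|^2$ whenever $|\xi-\xi'|\le r_0$.

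Condition (A2) says that the classical average-cost optimality equation has a smooth, nondegenerate, interior minimizer. Condition (A4) expresses local controllability and observability. These assumptions are in force throughout.

Write $C(\delta)=C_{FB}(\kappa_{\min}+\delta)$ and $C(0+)=\lim_{\delta\downarrow0}C(\delta)$. In [1], [2] the cost constraint is imposed at each block length. For $\delta>0$ that capacity lies between $C(\delta/2)$ and $C(\delta)$, so our results on $C(0+)$ and on powers of $\delta$ apply to it unchanged.

We record three consequences of the assumptions. First, telescoping gives

$$
\mathbf E\sum_{t=1}^n\gamma(X_t,A_t)=n\kappa_{\min}+h(\xi_1)-\mathbf Eh(\Xi_{n+1})+\sum_{t=1}^n\mathbf E\,\ell(\Xi_t,A_t). \tag{II.4}
$$

Hence $\kappa_{\min}$ is the minimum average cost, and codes of cost $\kappa_{\min}+\delta$ satisfy

$$
\limsup_n\frac1n\sum_{t=1}^n\mathbf E|U_t|^q\le K\delta^{q/2},\qquad 0<q\le2. \tag{II.5}
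$$

Second, consider two trajectories with the same observations $y^n$, initial states $\xi,\xi'$ and deviations $u_t,u_t'$. Their states and their log-likelihoods differ by at most

$$
K_0^n\big(|\xi-\xi'|+\max_t|u_t-u'_t|\big), \tag{II.6}
$$

for a fixed $K_0\ge1$. We choose $K_0$ so that $K_0^n$ also bounds the first two derivatives of $F_{y^n}$. Since (II.6) holds path by path, it covers deviations that depend on the observations.

Third, $P$ preserves continuity and $\mathbb B$ is compact, so (A3) implies

$$
\frac1L\sum_{j<L}P^j\phi\to\mu(\phi)\quad\text{uniformly, for every continuous }\phi. \tag{II.7}
$$

Let $\mathbf P_\xi$ be the law of the optimally controlled process started at $\xi$. Let $\mathbf P_\mu$ be its two-sided stationary version, which is ergodic by (A3).

**Definition II.3** (Lyapunov exponents of the controller). Put $J_{t,n}=DF_{Y_t^{t+n-1}}(\Xi_t)$ and $J_n=J_{1,n}$, with singular values $\sigma_1\ge\cdots\ge\sigma_d$. The exponents are the $\mathbf P_\mu$-almost sure limits $\lambda_i=\lim_n n^{-1}\log\sigma_i(J_n)\in[-\infty,\infty)$. We put $\lambda^+=\sum_i\max\{\lambda_i,0\}$.

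The observations are held fixed in this derivative. The controller may therefore be unstable although the closed loop is ergodic.

## III. Signalling at the Minimum Cost

Under $\mathbf P_\mu$, define

$$
I_\mu=I(\Xi_0;Y_0|Y_{-\infty}^{-1}),\qquad H_\mu=\lim_{j\to\infty}\lim_{n\to\infty}\frac1nH([\Xi_1]_j,\ldots,[\Xi_n]_j\,|\,Y^n).
$$

The limits exist by subadditivity and monotonicity. Conditioning on $Y_{-\infty}^\infty$ gives the same $H_\mu$. Indeed, with $Z_t=[\Xi_t]_j$, both inner limits equal $H(Z_0|Z_{-\infty}^{-1},Y_{-\infty}^\infty)$, by the chain rule and martingale convergence.

Let $\bar p_N(y_0|y_{-N}^{-1})$ be the stationary predictive density. Its logarithm is bounded uniformly in $N$ and converges in $L^1(\mathbf P_\mu)$ as $N\to\infty$. The ergodic theorem then gives

$$
\frac1n\log\frac{p_{\Xi_1}(Y^n)}{p_\mu(Y^n)}\to I_\mu\ \text{ in }L^1(\mathbf P_\mu),\qquad \frac1nI(\Xi_1;Y^n)\to I_\mu. \tag{III.1}
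$$

**Step #1:** We bound the rate of every code with small excess cost.

**Theorem III.1** (Converse). Under Assumptions II.2, $C(0+)\le I_\mu$.

*Proof.* The function

$$
\phi_N(\xi)=\mathbf E_\xi\log\frac{p(Y_{N+1}|\Xi_{N+1})}{\bar p_N(Y_{N+1}|Y^N)}
$$

is Lipschitz, and $\mu(\phi_N)\to I_\mu$. Fix a code and $t>N$. Use $\bar p_N$ as a test density and apply (II.6), recalling that densities are bounded above and below. This gives

$$
I(M;Y_t|Y^{t-1})\le\mathbf E\log\frac{p(Y_t|\Xi_t,A_t)}{\bar p_N(Y_t|Y_{t-N}^{t-1})}\le\mathbf E\phi_N(\Xi_{t-N})+K_N\sum_{s=t-N}^t\mathbf E|U_s|.
$$

In the same way,

$$
\mathbf E\phi_N(\Xi_{t+j})\le\mathbf EP^j\phi_N(\Xi_t)+K_{N,j}\sum_{s=t}^{t+j-1}\mathbf E|U_s|.
$$

Average over $t$ and over $j<L$, and use (II.5), to obtain

$$
C(\delta)\le\sup_\xi\frac1L\sum_{j<L}P^j\phi_N(\xi)+K_{N,L}\sqrt\delta .
$$

Let $\delta\to0$, then $L\to\infty$ using (II.7), and finally $N\to\infty$. ∎

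**Step #2:** We write the message into the information state and then let the optimal law run.

A *random pulse* is uniform on a ball of sufficiently small radius $r_1$ about $0$. For fixed $\xi,y^k$, it gives $F^u_{y^k}(\xi)$ a density. This density is at least $c$ on the ball of radius $r_2$ about $F_{y^k}(\xi)$, where $c,r_2>0$ depend on $r_1$ but not on $\xi,y^k$. To see this, apply the inverse function theorem to the map that sends $u$ to $F^u_{y^k}(\xi)$ together with the projection of $u$ on $\ker G$. Its bounds are uniform by (A1) and (A4).

**Theorem III.2** (Achievability). Suppose Assumptions II.2 hold. The following rates are achieved by codes for which $\sum_t\mathbf E\,\ell(\Xi_t,A_t)$ is bounded in $n$.

**(1)** Every $R<I_\mu$, if $\mu$ has a density $f$.

**(2)** Every $R<\sum_i\lambda_i$, if each $F_y$ is injective and $\inf_{y,\xi}|\det DF_y(\xi)|>0$. In this case one arbitrarily small pulse suffices.

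*Proof.* **(1)** The strategy works in rounds. In each round it follows $a^*$ for a number of steps uniform on $\{0,\ldots,N\}$ and then applies a random pulse. If the resulting state lies in $\{f>0\}$, it stops and follows $a^*$ forever. The seed $W$ lists all waiting times and pulses. Let $\Xi_\tau$ be the state at stopping.

Fix an open ball $O$ of radius $r_2/2$ with $\mu(O)>0$. By (II.7), for large $N$, a round with zero pulse would end in $O$ with probability at least $c$, from any state. Observation densities are bounded above and below, and $\mathrm{Leb}(O\cap\{f>0\})>0$. Thus each actual round succeeds with conditional probability at least $c$, and $\mathbf E\tau<\infty$.

Given $\tau=s$ and $Y^{s-1}$, the law $\rho$ of $\Xi_s$ has a density, because of the last pulse. It is carried by $\{f>0\}$, so $\rho\ll\mu$. On $\{\tau=s\}$,

$$
\imath_n=\log\frac{p(Y^{s-1}|W)}{p(Y^{s-1},\tau=s)}+\log\mathbf P\{\tau=s|Y^n\}-\log\frac{p_\rho(Y_s^n)}{p_\mu(Y_s^n)}+\log\frac{p_{\Xi_s}(Y_s^n)}{p_\mu(Y_s^n)}.
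$$

The first term does not depend on $n$. The second has a finite limit almost surely on $\{\tau=s\}$. The ratio in the third is a nonnegative martingale under $\mathbf P_\mu$, so it is almost surely bounded under $\mathbf P_\mu$, and hence also from the initial law $\rho$. The last term divided by $n$ tends to $I_\mu$ in probability, by (III.1) and $\rho\ll\mu$.

Therefore (II.2) tends to zero when $R+\epsilon<I_\mu$. The mean of $\sum_t\ell$ over codebooks is at most $K\mathbf E\tau$. Markov's inequality selects codebooks with both properties.

**(2)** Apply one random pulse $W$. Given $Y^k$, the state $\Xi=\Xi_{k+1}$ has a density $\rho$, and

$$
\imath_n=\imath_k+\log\frac{p_\Xi(Y_{k+1}^n)}{p_\rho(Y_{k+1}^n)}.
$$

By injectivity, $\int_{\mathbb B}|\det DF_{y_{k+1}^n}|\,d\mathrm{Leb}\le\mathrm{Leb}(\mathbb B)$. Apply (II.3) conditionally on $Y^k$, with $\Xi$ in place of $W$. With probability tending to one,

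$$
\imath_n\ge\imath_k+\sum_{t=k+1}^n\log|\det DF_{Y_t}(\Xi_t)|-\log[\rho(\Xi)\mathrm{Leb}(\mathbb B)]-n\epsilon .
$$

The summands are bounded, and their conditional means are a continuous function of $\Xi_t$. For a Feller chain on a compact space with one invariant PM, time averages of continuous functions converge almost surely to their stationary means from every initial state [19]. By this fact and the martingale law of large numbers, the sum divided by $n$ tends to $\mathbf E_\mu\log|\det J_1|=\sum_i\lambda_i$. Now use (II.2). ∎

**Step #3:** We relate $I_\mu$ to the exponents.

**Theorem III.3** (Entropy balance). Under Assumptions II.2, the following hold.

**(1)** $I_\mu+H_\mu\le\lambda^+$.

**(2)** Equality holds if $\mu$ has a density.

*Proof.* We work under $\mathbf P_\mu$. Let $\beta_t$ be a fixed discrete function of the path shifted by $t$, with $H(\beta_0)<\infty$. Fix $N$ and put $Z_i=[\Xi_{iN+1}]_j$. We first show that

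$$
N\lim_n\frac1nH(\beta^n|Y^n)\le\lim_j\lim_n\frac1nH(Z_0^n|Y^{nN}). \tag{III.2}
$$

The observations and the states $\Xi_{iN+1}$ determine the path. Hence $H(\beta^N|Z_{-L}^L,Y_{-LN+1}^{LN})\le\epsilon$ for large $j,L$. It follows that

$$
H(\beta^{nN}|Y^{nN})\le H(Z_0^n|Y^{nN})+n\epsilon+2LH(\beta^N),
$$

which proves (III.2). Taking $N=1$ shows that $\lim_nH(\beta^n|Y^n)/n\le H_\mu$. Taking $\beta_t=[\Xi_t]_{j'}$ with $j'\to\infty$ shows that the right side of (III.2) is at least $NH_\mu$.

**(1)** Since $(\Xi_1,Y^{nN})$ determines $Z_0^n$,

$$
I(\Xi_1;Y^{nN})+H(Z_0^n|Y^{nN})=I(\Xi_1;Z_0,Y_1^N,Z_1,Y_{N+1}^{2N},\ldots,Z_n).
$$

Expand the right side by the chain rule. For the observation block following $Z_i$, use the test density $p_\zeta$, where $\zeta$ is a fixed point of $Z_i\cap\mathbb B$. By (II.6), that block contributes at most $K_0^N\sqrt d\,2^{-j}$.

For large $j$, the set $F_{Y^N}(Z_0\cap\mathbb B)$ lies within $2^{-j}$ of the image of $Z_0$ under the linearization at $\Xi_1$. It therefore meets at most $K\prod_l\max\{1,\sigma_l(J_N)\}$ cubes, with $K$ depending only on $d$. The expected logarithm of this number bounds the contribution of each $Z_{i+1}$. By (III.1) and (III.2),

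$$
N(I_\mu+H_\mu)\le\log K+\sum_l\mathbf E_\mu\log\max\{1,\sigma_l(J_N)\}.
$$

Divide by $N$ and let $N\to\infty$.

**(2)** We may assume $\lambda^+>0$. We use the multiplicative ergodic theorem for bounded, possibly singular, matrices over an invertible ergodic system [20]. It gives a stationary splitting $\mathbb R^d=E_t\oplus E'_t$ with $J_{t,n}E_t=E_{t+n}$ and $J_{t,n}E_t'\subset E'_{t+n}$. Almost surely, the least singular value of $J_{t,n}|E_t$ grows exponentially, its determinant grows at rate $\lambda^+$, and the norm of $J_{t,n}|E'_t$ has nonpositive growth rate.

Let $\pi_t$ be the projection onto $E_t$ along $E_t'$, and fix $0<\epsilon<\min\{\lambda^+,1/2\}$. Call $t$ *good* if $\|\pi_t\|,\|\mathrm{Id}-\pi_t\|\le N$ and, for all $n\ge N$,

$$
\sigma_{\min}(J_{t,n}|E_t)\ge4\max\{1,\|J_{t,n}|E_t'\|\},\qquad|\det(J_{t,n}|E_t)|\ge2^de^{n(\lambda^+-\epsilon)}.
$$

Let $f$ be the density of $\mu$. Choose $N$ so that the events $\{1\text{ is good}\}$ and $\{f(\Xi_1)\le N\}$ each have probability at least $1-\epsilon$.

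For good $t$, let $\tau_t$ be the least $n\ge N$ such that $t+n$ is good. Otherwise put $\tau_t=0$. For good $t$, $\tau_t$ is at most the $N$th return time to the good set, so Kac's lemma gives $\mathbf E_\mu\tau_0\le N$. Choose an integer $b$ with $K_0^n\sqrt d\,2^{-bn}\le1/(2N)$ for all $n\ge1$, and put

$$
\beta_t=(\tau_t,[\Xi_t]_{b\tau_t}).
$$

Integrability of $\tau_0$ implies $H(\beta_0)<\infty$.

Suppose time $1$ is good. Put $t_0=1$ and $t_{i+1}=t_i+\tau_{t_i}$, and let $t_l$ be the last of these times not exceeding $n$. Integrability also gives $t_l/n\to1$ almost surely. Let $D_n$ be the set of $\xi\in\mathbb B$ such that $F_{Y^{t_i-1}}(\xi)$ lies in the cube recorded by $\beta_{t_i}$ for every $i<l$. This set contains $\Xi_1$ and is determined by $(Y^n,\beta^n)$. We estimate its volume.

On the part of the $i$th cube in $\mathbb B$, the derivative of the map from time $t_i$ to time $t_{i+1}$ is within $1/(2N)$ of $J=J_{t_i,\tau_{t_i}}$. Let $J'$ be any matrix this close to $J$, and write $\pi=\pi_{t_i}$ and $\pi'=\pi_{t_{i+1}}$. If $v$ lies in the cone $|v-\pi v|\le|\pi v|$, then both components of $(J'-J)v$ have norm at most $|\pi v|\le|J\pi v|/4$. Also $|J(v-\pi v)|\le|J\pi v|/4$. Hence

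$$
|\pi'J'v|\ge\tfrac34|J\pi v|,\qquad|J'v-\pi'J'v|\le\tfrac12|J\pi v|. \tag{III.3}
$$

Thus nonzero vectors in the cone are mapped to nonzero vectors in the next cone. This applies to tangent vectors. It also applies to differences of points, by averaging the derivative along a segment.

Consequently $\pi_{t_l}F_{Y^{t_l-1}}$ is injective on each slice of $D_n$ parallel to $E_1$. By the first inequality in (III.3), each step multiplies its Jacobian on the slice by at least $(3/4)^d|\det(J|E_{t_i})|$. Its range is bounded. The area formula and Fubini's theorem give

$$
\mathrm{Leb}(D_n)\le K_Ne^{-(t_l-1)(\lambda^+-\epsilon)}.
$$

Let $\chi$ be the indicator of $\{f(\Xi_1)\le N\}$. If time $1$ is good and $\chi=1$, the law of $\Xi_1$ given $(Y^n,\beta^n,\chi)$ is carried by a set of $\mu$-measure at most $N\,\mathrm{Leb}(D_n)$. Its divergence from $\mu$ is then at least $-\log[N\,\mathrm{Leb}(D_n)]$. Therefore

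$$
(1-2\epsilon)(\lambda^+-\epsilon)\le\liminf_n\frac1nI(\Xi_1;Y^n,\beta^n,\chi)\le I_\mu+H_\mu .
$$

Let $\epsilon\to0$. ∎

**Step #4:** We combine these results into the first main theorem.

**Theorem III.4** (CC capacity at the minimum cost). Suppose Assumptions II.2 hold.

**(1)** If $\lambda_1\le0$, then $C(0)=C(0+)=0$.

**(2)** If $\mu$ has a density, then

$$
C_{FB}(\kappa_{\min})=C(0+)=I_\mu=\lambda^+-H_\mu ,
$$

and this number is positive if and only if $\lambda_1>0$. Every smaller rate is achieved with expected total cost $n\kappa_{\min}+O(1)$.

**(3)** If $d=1$ and $\inf_{y,\xi}|F_y'(\xi)|>0$, then $C_{FB}(\kappa_{\min})=C(0+)=\max\{\lambda_1,0\}$, whether or not $\mu$ has a density.

*Proof.* Theorems III.1–III.3 and (II.4) give everything except positivity in (2). Suppose $I_\mu=0$. Then $I(\Xi_1;Y^k|Y_{-\infty}^0)=kI_\mu=0$, so $Y_{-\infty}^0$ determines the density $p_{\Xi_1}$ on $\mathbb Y^k$.

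By (A4), the map $\xi\mapsto p_\xi$ is injective on every dyadic cube of some level $j_0$. Thus $Y_{-\infty}^\infty$ and $[\Xi_1]_{j_0}$ determine $\Xi_1$, and with it all later states. It follows that

$$
H([\Xi_1]_j,\ldots,[\Xi_n]_j\,|\,Y_{-\infty}^\infty)\le H([\Xi_1]_{j_0})\quad\text{for all }j,n.
$$

Hence $H_\mu=0$, and Theorem III.3(2) gives $\lambda^+=0$. ∎

**Remark III.5** (Relation to the meta dynamic program). Under a deterministic law started from a known $\xi_1$, the decoder's distribution over $\Xi_t$ is a point mass. This is how classical dynamic programming is recovered in [1]. When $\mu$ has a density and $\lambda_1>0$, that solution does not describe the limit $\kappa\downarrow\kappa_{\min}$. The same deterministic law has a stationary regime in which the decoder remains uncertain about $\Xi_t$, and this regime attains the capacity.

## IV. The Price of Signalling with a Stable Controller

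Let $\mathbb S$ be the support of $\mu$. Invariance of $\mu$, positivity of $p$ and continuity give $F_y(\mathbb S)\subset\mathbb S$ for $\nu$-almost every $y$. Define

$$
\Lambda(q)=\lim_n\frac1n\log\sup_{\xi\in\mathbb S}\mathbf E_\xi\|J_n\|^q,\qquad q^*=\sup\{q>0:\Lambda(q)<0\}.
$$

The limit exists by submultiplicativity, and $q^*$ may be infinite. By Jensen's inequality $\Lambda(q)/q$ is nondecreasing, so $\Lambda<0$ on $(0,q^*)$.

**Step #1:** We derive a mixing estimate from $\lambda_1<0$. Put $\bar P=(\mathrm{Id}+P)/2$, and let $\|\phi\|_{\rm Lip}$ be the sum of the supremum norm and the Lipschitz constant.

**Lemma IV.1** (Mixing). Suppose Assumptions II.2 hold and $\lambda_1<0$. Then $q^*>0$, and

$$
\|\bar P^n\phi-\mu(\phi)\|_\infty\le Ke^{-cn}\|\phi\|_{\rm Lip}. \tag{IV.1}
$$

Moreover, $P^n[\operatorname{dist}(\cdot,\mathbb S)^q]\to0$ uniformly for every $q>0$.

*Proof.* Choose $l$ and $\epsilon>0$ with $\mathbf E_\mu\log(\epsilon+\|J_l\|)<0$. Split $J_N$ into blocks of length $l$ and average over the $l$ possible offsets. This gives

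$$
\log\|J_N\|\le Z=Kl+\frac1l\sum_{t=1}^{N-l+1}\log(\epsilon+\|J_{t,l}\|).
$$

By (II.7), $\sup_{\mathbb B}\mathbf E_\xi Z\le-1$ for large $N$. Since $Z$ is bounded, $\sup_{\mathbb B}\mathbf E_\xi e^{sZ}<1$ for some $s\in(0,1]$. After replacing $N$ by a multiple, $\sup_{\mathbb B}\mathbf E_\xi\|J_N\|^s\le1/4$. In particular $q^*>0$.

For $|\xi-\xi'|\le r$ we have $|F_{Y^N}(\xi)-F_{Y^N}(\xi')|\le(\|J_N\|+K_0^Nr)|\xi-\xi'|$. Choose $r$ with $(K_0^Nr)^s\le1/4$. Use (II.6) for the change of density, and the trivial bound when $|\xi-\xi'|>r$. The $s$-Hölder seminorm then satisfies

$$
|P^N\phi|_s\le\tfrac12|\phi|_s+K\|\phi\|_\infty .
$$

By the theorem of Ionescu Tulcea and Marinescu [21], $P$ on the Hölder space is the direct sum of a finite-rank diagonalizable operator with unimodular eigenvalues and an operator of spectral radius less than one. By (II.7), the projection for the eigenvalue $1$ is $\phi\mapsto\mu(\phi)$. The rest of the spectrum of $\bar P$ lies strictly inside the unit disc, which proves (IV.1).

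Finally, $\phi=\operatorname{dist}(\cdot,\mathbb S)$ satisfies $\mu(\phi)=0$ and $P^n\phi\le(2n+1)\bar P^{2n}\phi$. Thus $P^n\phi\to0$ uniformly. The same holds for $\phi^q$, by boundedness and Jensen's inequality. ∎

**Step #2:** We prove the converse by letting the decoder run a copy of the controller and counting the times at which the copy must be corrected.

**Theorem IV.2** (Converse). Suppose Assumptions II.2 hold, $\lambda_1<0$, $0<q\le2$ and $\Lambda(q)<0$. Then $C(\delta)\le K\delta^{q/2}\log(1/\delta)$ for small $\delta>0$.

*Proof.* Choose the following, in order:

- $N$ with $\sup_{\mathbb S}\mathbf E_\xi\|J_N\|^q\le1/72$;
- $r>0$ with $(K_0^Nr)^q\le1/36$ and $2K_0^Nr\le\log2$;
- $N'$ with $P^{N'}[\operatorname{dist}(\cdot,\mathbb S)^q]\le r^q/72$ on $\mathbb B$;
- $r'\in(0,r]$ with $K_0^{N'}r'\le\log2$;
- a finite set $\mathbb S_0\subset\mathbb S$ within $36^{-1/q}r$ of every point of $\mathbb S$.

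Fix a code, and put $U_t=0$ for $t>n$. We construct a copy $\tilde\Xi$ with values in $\mathbb S$, starting at a fixed point of $\mathbb S_0$. Time is divided into epochs. Epoch $i$ starts at time $t_i$ with error $z_i=|\Xi_{t_i}-\tilde\Xi_{t_i}|$.

If $z_i\le r$, it is a *tracking* epoch of length $N$, during which $\tilde\Xi_{t+1}=F_{Y_t}(\tilde\Xi_t)$. Otherwise it is a *recovery* epoch of length $N'$, at whose end the copy is placed at a point of $\mathbb S_0$ nearest to the true information state. Let $\bar U_i$ be the largest $|U_t|$ in the epoch, and let $\mathbf E_i$ denote expectation given $(M,Y^{t_i-1})$. We claim that

$$
\mathbf E_iz_{i+1}^q\le\tfrac12z_i^q+K\,\mathbf E_i\bar U_i^q . \tag{IV.2}
$$

On $\{\bar U_i>r'\}$ we have $z_{i+1}\le K\bar U_i$, because $\mathbb B$ is bounded. On $\{\bar U_i\le r'\}$, (II.6) bounds the density of the epoch's observations by $2p_{\tilde\Xi_{t_i}}$ in a tracking epoch, and by $2p_{\Xi_{t_i}}$ in a recovery epoch. In the two cases, respectively,

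$$
z_{i+1}\le\|DF_{\mathbf Y}(\tilde\Xi_{t_i})\|z_i+K_0^Nrz_i+K\bar U_i,
$$

$$
z_{i+1}\le\operatorname{dist}(F_{\mathbf Y}(\Xi_{t_i}),\mathbb S)+36^{-1/q}r+K\bar U_i,
$$

where $\mathbf Y$ denotes those observations. Now (IV.2) follows from $(a+b+c)^q\le9(a^q+b^q+c^q)$, from $9(2/72+1/36)=1/2$, and from $r<z_i$ in the second case.

The event $\{t_i\le n\}$ is known at the start of epoch $i$. Summing (IV.2) over these epochs and using (II.5) gives

$$
\limsup_n\frac1n\mathbf E\sum_{i:\,t_i\le n}(z_i^q+\bar U_i^q)\le K\delta^{q/2}. \tag{IV.3}
$$

Let $\Gamma_t$ announce that a recovery starts at time $t$, if one does, and give the new position of the copy if one has just ended. Otherwise $\Gamma_t$ is blank. It is a finite-valued function of $(M,Y^{t-1})$, and

$$
I(M;Y^n)\le\sum_{t=1}^nH(\Gamma_t)+\sum_{t=1}^nI(M;Y_t|Y^{t-1},\Gamma^t).
$$

By (IV.3), the mean fraction of nonblank symbols is at most $K\delta^{q/2}+o(1)$. By concavity of entropy, the first sum is at most $Kn\delta^{q/2}\log(1/\delta)+o(n)$.

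The data $(Y^{t-1},\Gamma^t)$ determine the type of the current epoch and, during tracking, the copy. During tracking use the test density $p(\cdot|\tilde\Xi_t)$. By (A1) and (II.6), the divergence from it is at most $K(z_i^2+\bar U_i^2)\le K(z_i^q+\bar U_i^q)$. During recovery use the test density $1$. The divergence is then bounded, and hence at most $Kz_i^q$. Thus (IV.3) bounds the second sum by $Kn\delta^{q/2}+o(n)$. ∎

**Step #3:** For achievability we need a coding scheme, and a way to pass from a large derivative to an actual separation of trajectories.

Suppose that, with $\mathbf P_\xi$-probability at least $\vartheta$, the distance between $F^u_{Y^t}(\xi)$ and $F_{Y^t}(\xi)$ lies in $[z,r_0]$, where $t\ge k$. Then

$$
\Delta_{t+k}(p_\xi,p^u_\xi)\ge c\,\vartheta z^2. \tag{IV.4}
$$

Indeed, fix $y^t$, let $p,p'$ be its two densities, and let $\Delta$ be the conditional squared Hellinger distance over the next $k$ steps. Integrating over these steps gives $p+p'-2\sqrt{pp'}(1-\Delta/2)\ge p\Delta/2$. Now apply (A4).

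**Lemma IV.3** (On-off signalling). Suppose Assumptions II.2 hold. Suppose that for each $\xi$ one can measurably choose a waiting time of at most $L-k$ and a pulse of norm at most $\epsilon$, with the following property. The laws of $Y^L$ with and without the delayed pulse have squared Hellinger distance at least $\theta$. Then $C(K\epsilon^2)\ge\theta/(4L)$, where $K$ is the constant in (A2). In particular, $C(\delta)\ge c\delta$ for small $\delta$.

*Proof.* Use blocks of length $L$ and independent fair bits $W_i$. In block $i$, apply the delayed pulse chosen for the current state if $W_i=1$, and follow $a^*$ otherwise. Each step has $\ell\le K\epsilon^2$.

Apply (II.3) with $\psi=\prod_i2\mathbf P(W_i|W^{i-1},Y^{iL})$. The logarithms of the factors are bounded. Given the earlier bits and blocks, the $i$th has mean $\frac12D(p\|\bar p)+\frac12D(p'\|\bar p)$, where $p,p'$ are the two block laws and $\bar p$ is their average. Divergence dominates squared Hellinger distance, so the triangle inequality bounds this mean below by $\theta/4$. The martingale law of large numbers and (II.2) prove the first claim.

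By (A4), for each $\xi$ some coordinate vector $v$ has $|Gv|\ge c$ with probability at least $1/(mk)$. For small $\epsilon$, (IV.4) gives $\Delta_{2k}(p_\xi,p_\xi^{\epsilon v})\ge c\epsilon^2$. Take $L=2k$. ∎

The next lemma is an elementary instance of Yomdin's principle [22] that smooth maps create little stretching at small scales.

**Lemma IV.4** (Small curves stretch slowly). Suppose Assumptions II.2 hold. For each $\eta>0$ there are an integer $D$, a radius $r\in(0,r_0/K_0]$ and a constant $K_\eta$ with the following property. Let $\zeta_0:[-1,1]\to\mathbb B$ be smooth with $\sup|\zeta_0^{(D)}|\le1$, and put $\zeta_i=F_{y^i}\circ\zeta_0$. If $\sup_s|\zeta_i(s)-\zeta_i(0)|\le r$ for $0\le i\le t$, then $\sup|\zeta_t'|\le K_\eta e^{\eta t}$.

*Proof.* Choose $D\ge2$ with $(K_0+1)^{1/D}\le e^\eta$. Take $r\le1$, and put $m_i=r+\sup|\zeta_i^{(D)}|$. The Landau–Kolmogorov inequality on an interval gives

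$$
\sup|\zeta_i^{(l)}|\le K_D\,r^{1-l/D}m_i^{l/D},\qquad1\le l\le D,\quad i\le t. \tag{IV.5}
$$

By the chain rule, $\zeta_{i+1}^{(D)}$ is $DF_{y_{i+1}}\zeta_i^{(D)}$ plus terms containing $b\ge2$ derivatives of $\zeta_i$ of total order $D$. By (IV.5), each such term is at most $K_Dr^{b-1}m_i$. Thus $m_{i+1}\le(K_0+K_Dr)m_i\le(K_0+1)m_i$, once $r$ is small. Apply (IV.5) with $l=1$ and $i=t$. ∎

**Step #4:** We now prove the second main theorem. It uses one further condition.

**(A5)** For some $j\ge1$, the map $\xi\mapsto P^j(\xi,\cdot)$ is continuous in total variation on $\mathbb S$.

This holds if $\mathbb S$ is finite, or if $P^j$ has a density that is continuous in the initial state.

**Theorem IV.5** (Price of signalling). Suppose Assumptions II.2 and (A5) hold, and $\lambda_1<0$. Then

$$
\lim_{\delta\downarrow0}\frac{\log C_{FB}(\kappa_{\min}+\delta)}{\log\delta}=\min\Big\{1,\frac{q^*}{2}\Big\}.
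$$

Equivalently, the excess cost needed to signal at rate $R$ is $R^{\max\{1,2/q^*\}+o(1)}$ as $R\downarrow0$.

*Proof.* Theorem IV.2 bounds the lower limit from below, and Lemma IV.3 bounds the upper limit by $1$. It remains to bound the upper limit by $q^*/2$ when $q^*<\infty$. In this case $\Lambda$ is finite on $(0,\infty)$, by Jensen's inequality and $\|J_n\|\le K_0^n$. It is convex and negative on $(0,q^*)$. Hence it vanishes at $q^*$, and it is positive with positive slope beyond $q^*$.

*(i) Stationary moments.* Fix $q>0$. Put $a_n=\sup_{\mathbb S}\mathbf E_\xi\|J_n\|^q$ and $b_n=\mathbf E_\mu\|J_n\|^q\le a_n$. A $\mu$-null set is $P^j(\xi,\cdot)$-null for $\mu$-almost every $\xi$, and hence, by (A5), for all $\xi\in\mathbb S$. The densities $dP^j(\xi,\cdot)/d\mu$, $\xi\in\mathbb S$, form a compact subset of $L^1(\mu)$, so they are uniformly integrable. For every $\epsilon>0$ it follows that

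$$
a_{n+j}\le K_\epsilon b_n+\epsilon a_n .
$$

Take $\epsilon=e^{j\Lambda(q)-1}$ and iterate $l=\lceil\eta n\rceil$ times, where $\eta>0$. Since $b_{n+i}\le K^ib_n$,

$$
e^{(n+lj)\Lambda(q)}\le a_{n+lj}\le K^lb_n+e^{(n+lj)\Lambda(q)-l+o(n)}.
$$

The last term is negligible compared with the first. Letting $n\to\infty$ and then $\eta\to0$ gives $n^{-1}\log b_n\to\Lambda(q)$.

*(ii) Rare expansions.* Fix $q>q^*$ at which $\Lambda$ is differentiable. By (i) and Markov's inequality at exponents near $q$, the event $|n^{-1}\log\|J_n\|-\Lambda'(q)|\le\epsilon$ contributes a fraction of $b_n$ that tends to one. Its probability is therefore at least $\exp\{n[\Lambda(q)-q\Lambda'(q)-q\epsilon]-o(n)\}$. Choose $\epsilon<\min\{\Lambda'(q),\Lambda(q)/(2q)\}$ and put $\alpha=\Lambda'(q)-\epsilon>0$. For all large $n$,

$$
\mathbf P_\mu\{\|J_{k+1,n}\|\ge e^{\alpha n}\}\ge e^{-q\alpha n}. \tag{IV.6}
$$

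*(iii) Separation.* Fix $0<\eta<\alpha/2$, take $r$ from Lemma IV.4, and put $\epsilon_n=e^{-(\alpha-2\eta)n}$. On the event in (IV.6), (A4) gives a coordinate vector $v$ with $|J_{k+1,n}Gv|\ge ce^{\alpha n}$. Consider the curves

$$
\zeta_t(s)=F^{s\epsilon_nv}_{Y^{k+t}}(\Xi_1),\qquad|s|\le1 .
$$

For large $n$, the curve $\zeta_0$ satisfies the conditions of Lemma IV.4, while $|\zeta_n'(0)|\ge ce^{2\eta n}>K_\eta e^{\eta n}$. So there is a first $t\in\{1,\ldots,n\}$ at which $\sup_s|\zeta_t(s)-\zeta_t(0)|>r$.

At that time the supremum is at most $K_0r\le r_0$. The lemma at time $t-1$ gives $\sup|\zeta_t'|\le K_0K_\eta e^{\eta n}$. Hence $|\zeta_t(s)-\zeta_t(0)|\in[r/2,r_0]$ on an interval of length at least $ce^{-\eta n}$.

By Fubini's theorem, there are nonrandom $t,v,s$ for which this separation has $\mathbf P_\mu$-probability at least $cn^{-1}e^{-(q\alpha+\eta)n}$. Put $u=s\epsilon_nv$ and $\phi(\xi)=\Delta_{n+2k}(p_\xi,p_\xi^u)$. By (IV.4), for large $n$,

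$$
\mu(\phi)\ge e^{-(q\alpha+2\eta)n}.
$$

*(iv) Coding.* By (II.6), $\|\phi\|_{\rm Lip}\le K^n$. So (IV.1) gives $N=O(n)$ with $\bar P^N\phi\ge\mu(\phi)/2$ on $\mathbb B$. For each $\xi$, take the least $i\le N$ with $P^i\phi(\xi)\ge\mu(\phi)/2$. Waiting $i$ steps and then applying $u$ produces squared Hellinger distance $P^i\phi(\xi)$ over $i+n+2k$ observations. Lemma IV.3, with $L=N+n+2k$, yields

$$
C\big(Ke^{-2(\alpha-2\eta)n}\big)\ge e^{-(q\alpha+3\eta)n}\quad\text{for all large }n.
$$

Since $C$ is nondecreasing, the upper limit is at most $(q\alpha+3\eta)/(2\alpha-4\eta)$. Let $\eta\to0$, and then let $q\downarrow q^*$ through points of differentiability. ∎

**Remark IV.6.** If the Jacobian of the controller is a constant matrix, as in time-invariant linear models, then $\Lambda(q)=q\lambda_1$, and stability forces $q^*=\infty$. The fractional powers in Theorem IV.5 arise for controllers that are stable almost surely but unstable in mean square.

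## V. Two-State Examples

Let $X_t\in\{0,1\}$ and $Y_t=(X_t,V_t)$, where the $V_t$ are independent, identically distributed disturbances. The state is thus revealed only after $A_t$ has been chosen. Let

$$
\mathbf P\{X_{t+1}=1|X_t,V_t,A_t\}=s(X_t,V_t,A_t),\qquad\gamma(x,a)=(a-x)^2+\mathbf E\big(s(x,V,a)-\tfrac12\big)^2 .
$$

Identify $\Xi_t$ with the conditional probability that $X_t=1$. Then $\Xi_{t+1}=s(X_t,V_t,A_t)$. With $h(\xi)=\xi(1-\xi)$ and $\kappa_{\min}=1/4$, substitution gives $\ell(\xi,a)=(a-\xi)^2$, so $a^*(\xi)=\xi$.

In both examples below, $\mathbb B\subset(0,1)\cap\operatorname{int}\mathbb A$, and $s$ is smooth with values in $\mathbb B$ and $\partial_as\ge c$. Hence (A1), (A2) and (A4) hold with $k=1$.

**Example V.1** (Every power occurs). Omit $V_t$, and fix $\theta>0$. Take $\mathbb A=[0,1]$, $\mathbb B=[0.4,0.6]$, $b_0=(1/2)^{1/\theta}$, $b_1=(3/2)^{1/\theta}$ and

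$$
s(x,a)=\tfrac12+\tfrac1{10}\tanh\big(10\,b_x(a-\tfrac12)\big).
$$

Under $a^*$ we have $|\Xi_{t+1}-\frac12|\le b_{X_t}|\Xi_t-\frac12|$. The conditional mean of $\log b_{X_t}$ is at most $0.6\log b_1+0.4\log b_0<0$. Hence $\Xi_t\to1/2$ almost surely from every initial state. So (A3) and (A5) hold, with $\mu$ the point mass at $1/2$.

Here $\lambda_1=\frac12\log(b_0b_1)<0$ and $\Lambda(q)=\log[(b_0^q+b_1^q)/2]$, so $q^*=\theta$. Theorem IV.5 gives

$$
C_{FB}(\tfrac14+\delta)=\delta^{\min\{1,\theta/2\}+o(1)}.
$$

**Example V.2** (Free signalling). Write $\xi=\frac12+\frac z4$, $a=\frac12+\frac w4$ and $\sigma=2x-1$. Let $\epsilon=10^{-4}$, let $V_t$ be uniform on $[-\frac12,\frac12]$, and take $\mathbb B=\{|z|\le1\}$ and $\mathbb A=\{|w|\le1+\epsilon/4\}$. Define $s=\frac12+\frac{z'}4$, where

$$
z'=(1-\epsilon)\Big(w+\sigma\,\frac{w^2-1}{4}\Big)+\epsilon v .
$$

This is a noisy version of a posterior matching map [10]. The kernel $P$ has a density and is continuous in total variation. Hence invariant PMs have densities, and distinct ergodic ones have disjoint supports. For $\sigma=1$ and $v=0$, the closed-loop map is increasing and convex, with one fixed point that attracts all of $[-1,1]$. That point lies in the support of every invariant PM, which proves (A3).

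The symbol $\sigma$ has probability $p_\sigma=\frac12+\frac{\sigma z}4$, and the closed-loop derivative is $2(1-\epsilon)p_\sigma$. By Pinsker's inequality,

$$
\lambda_1=\log(1-\epsilon)+\mathbf E_\mu\sum_\sigma p_\sigma\log(2p_\sigma)\ge\log(1-\epsilon)+\tfrac18\mathbf E_\mu z^2 .
$$

Under $a^*$, $|z|\le1/10$ implies $|z'|>1/10$. Stationarity therefore gives $\mathbf E_\mu z^2\ge1/200$, so $\lambda_1>0$. By Theorem III.4(3),

$$
C_{FB}(\kappa_{\min})=\lambda_1>0 .
$$

The same rates are achievable when the cost constraint is imposed at each block length, as in [1], [2]. Take $\xi_1=3/4$, and use one initial pulse with $u^2\le\epsilon/32$, as in Theorem III.2(2). For $n\ge2$, the state at time $n+1$ has $|z|\le1-\epsilon/2$, so $h(\xi_1)-h(\Xi_{n+1})\le-\epsilon/32$. By (II.4), the expected total cost is at most $n\kappa_{\min}$.

## VI. Conclusion

For POMDPs satisfying Assumptions II.2, we related the CC capacity near the minimum cost to the stability of the classical optimal controller. When the stationary information state has a density, signalling is free exactly when that controller has a positive Lyapunov exponent, and the free rate is $\lambda^+-H_\mu$. When the top exponent is negative and (A5) holds, a small rate $R$ costs $R^{\max\{1,2/q^*\}+o(1)}$.

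We have not determined the order of $C(\delta)$ when $\lambda_1=0$. For singular $\mu$ with $\lambda_1>0$, outside Theorem III.4(3), we have only the bounds of Section III. Finite action sets and discontinuous optimal laws are not covered by (A2) and require a separate analysis.
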